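\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,pifont}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\A}{\mathbf{A}}
\newcommand{\At}{\widetilde{\mathbf{A}}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\Ft}{\widetilde{\mathbf{F}}}
\newcommand{\Oo}{\mathbf{O}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\I}{\mathbf{I}}

\title{Proximal-IMH without Conductance: A Short Proof of Mixing-Time Bounds for Independence Samplers with Approximate Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

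\begin{abstract}
Chen and Biros give mixing-time estimates for three independence Metropolis--Hastings (IMH) samplers for linear Bayesian inverse problems: Approx-IMH, Latent-IMH and Proximal-IMH. We give a short proof that treats the three together. It consists of one coupling, one gradient identity and the Pr\'ekopa--Leindler inequality, and it yields explicit bounds for every dimension, accuracy and operator error. The three estimates follow as upper bounds for a warm start in large dimension, with no smallness assumption. Under the smallness assumption of the original proof, we recover its explicit bound without a warm start, for all accuracies $\epsilon\ge10^{-5000}$. Some restriction on $\epsilon$ is necessary: a scalar Gaussian example shows that the original bound fails as $\epsilon\to0$.
\end{abstract}

\section{Introduction}

Our setting is the linear observation model
\begin{equation}
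y=\Oo\F x+e=\A x+e .
\end{equation}
The unknown $x\in\mathbb R^d$ has prior density $p$, the noise $e$ has density $q$, and $\F$ and $\Oo$ are the \emph{forward} and \emph{observation} operators. One wants samples from the posterior $\pi$. When $\F$ is costly, a surrogate $\Ft$, with $\At=\Oo\Ft$, can supply the proposals of an IMH chain.

\citet{CB} compare three such chains. Their main result, Theorem~3.3, states that for a smooth, strongly log-concave prior and Gaussian noise each mixing time satisfies $\tau(\epsilon)\sim\Lambda\log(1/\epsilon)$. Here $\Lambda$ is $d$ times a squared operator error that depends on the scheme. They make three separate Lipschitz estimates and insert them into a general mixing bound, their Theorem~A.3, which rests on Theorem~4.3 of \citet{CBlatent}. That bound has the form obtained by \citet{Grenioux} from isoperimetry and the $s$-conductance method of \citet{LS}.

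A different line of work studies IMH through the weight $W$, the ratio of target to proposal density. \citet{MT} showed that geometric convergence requires a bounded weight. Couplings with common proposals were used by \citet{Liu}, \citet{RR} and \citet{DJKW}. Two recent papers are closest to our treatment of the chain. \citet{DA} bound the error from a warm start by the tail $\pi(W>M)$. \citet{Brown} uses the same tail, with a minorization on $\{W\le M\}$, to control ergodic averages. Our Lemma~\ref{lem:couple} is a variant of these results. To bound the tail we use the argument of \citet{Maurey}, developed by \citet{BL}, which derives concentration from the Pr\'ekopa--Leindler inequality. The resulting moment bound is a local version of one that \citet{GLL} proved for globally Lipschitz log-weights.

This paper combines these ideas into a complete proof, and makes three contributions.
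\ding{182}~We prove two explicit mixing bounds for all three schemes (Theorem~\ref{thm:main}). The only result we quote is the Pr\'ekopa--Leindler inequality.
\ding{183}~We deduce the theorem of Chen and Biros (Corollary~\ref{cor:CB}). They do not define ``$\sim$'', and their proof concerns upper bounds only. We cover both readings that their proof suggests: large dimension with the other parameters fixed, and the explicit inequality behind the scaling.
\ding{184}~We show that the theorem is false if read uniformly in all parameters, and that their Theorem~A.3 is false as $\epsilon\to0$ (Section~\ref{sec:tests}).

\section{Background}\label{sec:background}

We fix $y$ and omit it from the notation. Norms are Euclidean or spectral. The hypotheses are those of \citet[Theorem~3.3]{CB}.

\begin{assumption}\label{ass}
The function $f=-\log p$ is $m$-strongly convex and $L$-smooth, $q=\mathcal N(0,\sigma^2\I)$, and $\F,\Ft$ are invertible. The matrix $\K=(\A^\top\A+\beta\I)^{-1}(\A^\top\At+\beta\I)$, where $\beta>0$, is invertible, so that the proximal proposal has a density.
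\end{assumption}

The target and the three proposals are
\begin{equation}\label{eq:posteriors}
\begin{aligned}
\texttt{Exact:}\quad&\pi(x)\propto q(y-\A x)\,p(x),\\
\texttt{Approx:}\quad&\pi_a(x)\propto q(y-\At x)\,p(x),\\
\texttt{Latent:}\quad&\pi_l(x)\propto q(y-\A x)\,p(\Ft^{-1}\F x),\\
\texttt{Proximal:}\quad&\pi_p(x)\propto q(y-\At\K^{-1}x)\,p(\K^{-1}x).
\end{aligned}
\end{equation}
For a proposal $g$, let $W=\pi/g$ and $w=\log W$. From a state $x$, the IMH kernel $P$ draws independent $Z\sim g$ and $U\sim\mathcal U[0,1]$. It moves to $Z$ if $UW(x)\le W(Z)$ and otherwise stays at $x$. This kernel preserves $\pi$. For $\epsilon\in(0,1)$, the mixing time is
\[
\tau(\epsilon)=\inf\{n\ge0:\|gP^n-\pi\|_{\rm TV}\le\epsilon\}.
\]
The start is \emph{$\gamma$-warm} if $g\le\gamma\pi$, which forces $\gamma\ge1$.

For comparison, we record the general bound in \citet[Theorem~A.3]{CB}. It assumes a $\gamma$-warm start, and that $w$ is $\kappa\sqrt m$-Lipschitz on a specified ball with $\kappa\le(\log2)/32$. It asserts that
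\begin{equation}\label{eq:CB}
\tau(\epsilon)\le128\log\Big(\frac{2\gamma}{\epsilon}\Big)\max\Big\{1,\frac{128^2\kappa^2}{(\log2)^2}\Big\}.
\end{equation}
Their three scalings come from estimating $\kappa$, taking $d$ large, and suppressing $\gamma$.

\section{Mixing through the Tail of the Weight}

\subsection{A Common Form for the Proposals}

Each proposal in \eqref{eq:posteriors} has the form $g(x)\propto\pi_a(\N x)$, with $\N$ given in Table~\ref{tab}. Put $\Delta\A=\At-\A$ and
\begin{equation}\label{eq:GE}
\G=\F^{-1}\Ft\N,\qquad \E=\A^\top(\At\N-\A)=\A^\top\A(\G-\I).
\end{equation}
The first two values of $\E$ in the table are immediate. The third is a rearrangement of $(\A^\top\At+\beta\I)\K^{-1}=\A^\top\A+\beta\I$.

\begin{table}[h]
\centering
\caption{The three schemes. The last two columns define $\eta$ and $\nu$.}\label{tab}
\medskip
\begin{tabular}{lcccc}
\toprule
Scheme&$\N$&$\E$&$\eta$&$\nu$\\
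\midrule
\texttt{Approx}&$\I$&$\A^\top\Delta\A$&$\|\A^\top\Delta\A\|/\sigma^2$&$1+\|\G\|$\\
\texttt{Latent}&$\Ft^{-1}\F$&$0$&$L\|\I-\Ft^{-1}\F\|$&$1+\|\N\|$\\
\texttt{Proximal}&$\K^{-1}$&$\beta(\I-\K^{-1})$&$L\|\I-\K^{-1}\|$&$1+\|\N\|+\frac{\beta}{L\sigma^2}(1+\|\G\|)$\\
\bottomrule
\end{tabular}
\end{table}

In each row, $\Lambda:=d\eta^2/m^2$ is exactly the coefficient of $\log(1/\epsilon)$ in the theorem of Chen and Biros. Their choice $\beta=\Theta(\sigma^2)$ keeps the ratio $\beta/\sigma^2$ in $\nu$ bounded.

Let $x^*$, $x_g^*$ and $x_1$ be the modes of $\pi$, $g$ and $p$, and let $x_0$ be any solution of $\A^\top\A x_0=\A^\top y$. Set $\rho=\max\{\|x^*\|,\|x^*-x_0\|,\|x^*-x_1\|\}$, and let $H$ be the Lipschitz constant of $\nabla w$.

\begin{lemma}\label{lem:grad}
For each scheme, $\|\nabla w(x)\|\le\nu\eta\,(\|x-x^*\|+\rho)$ and $H\le\nu\eta+L(1+\|\N\|^2)$.
\end{lemma}

\begin{proof}
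Since $\At\N=\A\G$, up to an additive constant
\[
w(x)=\frac{\|\A\G x-y\|^2-\|\A x-y\|^2}{2\sigma^2}+f(\N x)-f(x).
\]
Differentiating and substituting $\A^\top y=\A^\top\A x_0$ gives
\begin{equation}\label{eq:grad}
\nabla w(x)=\frac{\G^\top\E x+\E^\top(x-x_0)}{\sigma^2}+\N^\top\nabla f(\N x)-\nabla f(x).
\end{equation}
In every row of Table~\ref{tab},
\[
\nu\eta=(1+\|\G\|)\,\|\E\|/\sigma^2+(1+\|\N\|)\,L\|\I-\N\| ,
\]
so the bound on $H$ follows. As in \citet{CB}, write the last two terms of \eqref{eq:grad} as $\N^\top(\nabla f(\N x)-\nabla f(x))+(\N-\I)^\top\nabla f(x)$. This has norm at most $L\|\I-\N\|(\|\N\|\|x\|+\|x-x_1\|)$. Each of $\|x\|$, $\|x-x_0\|$ and $\|x-x_1\|$ is at most $\|x-x^*\|+\rho$, which gives the gradient bound.
\end{proof}

\subsection{Mixing Times of the Three Schemes}

Define
\begin{equation}\label{eq:R}
r=2\sqrt{\frac{d+\log(8/\epsilon)}{m}},\qquad
R=\max\big\{r,\ \|\N^{-1}\|\,r+\|x^*-x_g^*\|\big\},\qquad
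c=\frac{\nu\,(R+\rho)}{\sqrt{d/m}} .
\end{equation}
Let $B$ be the ball of radius $R$ about $x^*$, and let $\kappa\sqrt m$ be the Lipschitz constant of $w$ on $B$. The radius specified for \eqref{eq:CB} has the same form as $R$, with $r$ replaced by numbers no smaller than $2(\sqrt d+\sqrt{\log(17\gamma/\epsilon)})/\sqrt m\ge r$. Our $\kappa$ is therefore at most the one in \eqref{eq:CB}.

\begin{theorem}[Explicit mixing bounds]\label{thm:main}
Under Assumption~\ref{ass}, the following hold for each scheme and every $\epsilon\in(0,1)$.
\begin{enumerate}
\item[(i)] We have $\kappa^2\le c^2\Lambda$ and
\begin{equation}\label{eq:one}
\tau(\epsilon)\le4\exp\Big(\frac{\kappa^2}{2}+\kappa\sqrt{2\log(8/\epsilon)}\Big)\log(2/\epsilon).
\end{equation}
\item[(ii)] If the start is $\gamma$-warm, then also
\begin{equation}\label{eq:two}
\tau(\epsilon)\le12\gamma\,(8\gamma/\epsilon)^{4H/m}\log(2/\epsilon).
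\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
Two chains that share their randomness and start in $\{W\le M\}$ merge in about $M$ steps. It is therefore enough to find $M$ with $\pi(W>M)\le\epsilon/4$. The Pr\'ekopa--Leindler inequality supplies it, applied to powers of $W$ for (i) and to indicators of level sets of $W$ for (ii). Appendix~\ref{sec:proofs} contains the full proof.
\end{proof}

\begin{corollary}[The estimates of Chen and Biros]\label{cor:CB}
Let Assumption~\ref{ass} hold and let $\epsilon\in(0,1)$.
\begin{enumerate}
\item[(a)] \emph{Large dimension.} Consider any of the three schemes with a $\gamma$-warm start. There is $d_0=d_0(\epsilon,\gamma,m,\eta,H)$ such that, for $d\ge d_0$, the corresponding bound holds:
\begin{align*}
\tau^a(\epsilon)&\le\frac{d}{m^2}\,\frac{\|\A^\top\Delta\A\|^2}{\sigma^4}\,\log(1/\epsilon),\\
\tau^l(\epsilon)&\le\frac{dL^2}{m^2}\,\|\I-\Ft^{-1}\F\|^2\log(1/\epsilon),\\
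\tau^p(\epsilon)&\le\frac{dL^2}{m^2}\,\|\I-\K^{-1}\|^2\log(1/\epsilon).
\end{align*}
\item[(b)] \emph{Small error, any dimension.} Suppose $\kappa\le(\log2)/32$. If $\epsilon\ge10^{-5000}$, or more generally if $\kappa^2\log(8/\epsilon)\le6$, then $\tau(\epsilon)\le128\log(2/\epsilon)$. No warm start is needed. In particular \eqref{eq:CB} holds for every $\gamma\ge1$, and it still holds with $c^2\Lambda$ in place of $\kappa^2$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) If $\eta=0$, then $g=\pi$ by Lemma~\ref{lem:grad}, and $\tau=0$. Otherwise the right side of \eqref{eq:two} is at most $\Lambda\log(1/\epsilon)$ once
\[
d\ge d_0:=12\gamma\,\frac{m^2}{\eta^2}\Big(\frac{8\gamma}{\epsilon}\Big)^{4H/m}\frac{\log(2/\epsilon)}{\log(1/\epsilon)} .
\]
(b) We have $\kappa^2<1/2000$, and $\epsilon\ge10^{-5000}$ gives $\log(8/\epsilon)<12000$. So in either case $\kappa^2\log(8/\epsilon)\le6$. The exponent in \eqref{eq:one} is then at most $1/4000+\sqrt{12}<\log32$.
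\end{proof}

Part (a) holds because \eqref{eq:two} does not involve $d$. It follows that ``$\sim$'' cannot include a matching lower bound in that regime. The informative comparison of the schemes is Theorem~\ref{thm:main}(i), where $\Lambda$ controls the exponent.

The factor $c$ collects what Chen and Biros treat as being of order one: the ratio $R/\sqrt{d/m}$, offsets that depend on the data, and norms such as $\|\K^{-1}\|$. It also contains $\|\G\|$, which equals $1$ when $\Ft=\F$. This accounts for the terms quadratic in $\Delta\A$ that their calculation drops. The bounds \eqref{eq:one} and \eqref{eq:two} use only the true constants $\kappa$ and $H$, so any other estimate of these may be inserted. For example, $H\le(\|\At\N\|^2+\|\A\|^2)/\sigma^2+L(1+\|\N\|^2)$, so part (a) needs no control of $\|\G\|$.

\section{Gaussian Tests}\label{sec:tests}

One solvable family shows why Corollary~\ref{cor:CB} needs restrictions. Similar Gaussian pairs appear in \citet{RR} and \citet{Brown}, with related lower bounds.

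Take $p=\mathcal N(0,\I)$, $\Oo=\F=\I$, $\Ft=\alpha\I$, $\sigma=1$, $\beta=2$ and $y=0$. Then $m=L=1$, $\pi\propto e^{-\|x\|^2}$ and $g\propto e^{-(1+\theta)\|x\|^2}$. For \texttt{Approx}, \texttt{Latent} and \texttt{Proximal}, respectively,
\[
1+\theta=\frac{1+\alpha^2}{2},\qquad\frac{1+\alpha^{-2}}{2},\qquad\frac{9(1+\alpha^2)}{2(2+\alpha)^2}.
\]
At $\alpha=1$ each expression equals $1$ and has nonzero derivative. Hence each scheme realizes every small $\theta>0$, with $\Lambda=\Theta(d\theta^2)$. The start is warm with $\gamma=(1+\theta)^{d/2}$, and $W(x)=e^{\theta\|x\|^2}/\gamma$.

\begin{proposition}
Let $\epsilon<1/2$, and choose $u$ so that $S=\{\|x\|\ge u\}$ has $\pi(S)=2\epsilon$. Then $\tau(\epsilon)+1\ge e^{\theta u^2}/(2\gamma)$.
\end{proposition}

\begin{proof}
The state after $n$ steps is one of $n+1$ draws from $g$. Thus $gP^n(S)\le(n+1)g(S)\le2\epsilon\gamma(n+1)e^{-\theta u^2}$. Accuracy $\epsilon$ requires $gP^n(S)\ge\epsilon$.
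\end{proof}

\begin{itemize}
\item \textbf{Test I (Fixed problem).} Fix $d$ and $\theta$, and let $\epsilon\to0$. Then $u^2/\log(1/\epsilon)\to1$, so $\tau(\epsilon)\ge\epsilon^{-\theta+o(1)}$. The mixing time of a fixed problem need not be $O(\log(1/\epsilon))$, and \eqref{eq:two} must contain a power of $1/\epsilon$.

\item \textbf{Test II (Growing $\gamma$).} Fix $\theta$ and $\epsilon=1/4$, and let $d\to\infty$. Then $u^2/d\to1/2$, so $\tau\ge\exp\big(\tfrac d2(\theta-\log(1+\theta))-o(d)\big)$. This is exponential in $\Lambda$. Hence $d_0$ in part (a) must depend on $\gamma$.

\item \textbf{Test III (Small $\kappa$).} Let $d=1$ and $\theta=\delta/u$ for a small fixed $\delta>0$, and let $\epsilon\to0$. Then $\gamma\to1$. Both $R$ and the radius specified for \eqref{eq:CB} equal $(2+o(1))u$, so $\kappa\to4\delta$ on either ball. The hypotheses of \eqref{eq:CB} therefore hold eventually, and its right side is $O(u^2)$. But $\tau(\epsilon)+1\ge e^{\delta u}/(2\gamma)$. So \eqref{eq:CB} is false for small $\epsilon$, and the term $\kappa\sqrt{2\log(8/\epsilon)}$ in \eqref{eq:one} is optimal up to a constant factor.
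\end{itemize}

These tests treat one scheme at a time. To meet the hypotheses of \eqref{eq:CB} for all three at once, take instead $\Oo=0$ and $p\propto e^{-x^2}$ in Test~III. Then $\pi_a=\pi_p=\pi$, and $\pi_l$ has the form above with $1+\theta=\alpha^{-2}$.

\section{Conclusion}

The three proposals are linear images of one distribution, so a single gradient identity describes their log-weights. Strong log-concavity turns that identity into a tail bound for the weight, and a coupling turns the tail bound into a mixing time.

\paragraph{Limitations.}
We obtain the scalings of Chen and Biros as upper bounds in the regimes of Corollary~\ref{cor:CB}. We do not obtain them uniformly in all parameters, because that statement is false. The threshold $d_0$ can be very large, and we have not optimized the constants. Nonlinear operators and priors that are not log-concave are not covered.

\appendix
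\section{Proofs of Main Results}\label{sec:proofs}

\subsection{Mixing Time for a General Proposal}

In this subsection $\pi$ and $g$ are any positive continuous probability densities on $\mathbb R^d$ such that $-\log\pi$ is $m$-strongly convex.

\begin{lemma}[Coupling]\label{lem:couple}
If $M\ge1$ and $\pi(W>M)\le\epsilon/4$, then $\tau(\epsilon)\le3M\log(2/\epsilon)$.
\end{lemma}

\begin{proof}
Start one chain from $g$ and one from $\pi$, and drive both by the same pairs $(Z_k,U_k)$. Let $T$ be the first $k$ with $U_kM\le W(Z_k)$. Every proposal before time $T$ has weight below $M$. So if both chains start in $\{W\le M\}$, they stay there through time $T-1$, both accept $Z_T$, and agree from then on.

The time $T$ is geometric with success probability
\[
\mathbb E_g\min\{1,W/M\}\ge\frac{\pi(W\le M)}{M}\ge\frac{3}{4M}.
\]
Also $g(W>M)\le\pi(W>M)\le\epsilon/4$, since $g\le\pi$ on that set. Hence $\|gP^n-\pi\|_{\rm TV}\le\epsilon/2+e^{-3n/(4M)}$. Take $n=\lceil\frac43M\log(2/\epsilon)\rceil\le3M\log(2/\epsilon)$.
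\end{proof}

The Pr\'ekopa--Leindler inequality (\citealp{Prekopa}; see \citealp[(1.1)]{BL}) is the following. Let $\lambda\in(0,1)$, and let $h,h_1,h_2\ge0$ be measurable functions on $\mathbb R^d$ with $h(\lambda x+(1-\lambda)x')\ge h_1(x)^\lambda h_2(x')^{1-\lambda}$ for all $x,x'$. Then $\int h\ge(\int h_1)^\lambda(\int h_2)^{1-\lambda}$.

\begin{lemma}[Maurey's argument]\label{lem:PL}
Let $s,b>0$, and let $\phi,\psi\ge0$ be measurable functions with
\[
\phi(x)\,\psi(x')^s\le b\exp\Big(\frac{ms}{2(1+s)}\|x-x'\|^2\Big)\qquad\text{for all }x,x'.
\]
Then $(\mathbb E_\pi\phi)(\mathbb E_\pi\psi)^s\le b$.
\end{lemma}

\begin{proof}
Let $\lambda=1/(1+s)$. Strong convexity says that
\[
\pi(x)^\lambda\,\pi(x')^{1-\lambda}\le e^{-m\lambda(1-\lambda)\|x-x'\|^2/2}\,\pi(\lambda x+(1-\lambda)x').
\]
Multiply this by the hypothesis raised to the power $\lambda$. The exponentials cancel, and the Pr\'ekopa--Leindler inequality applies with $h_1=\phi\pi$, $h_2=\psi\pi$ and $h=b^\lambda\pi$.
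\end{proof}

\begin{theorem}\label{thm:general}
Let $\epsilon\in(0,1)$.
\begin{enumerate}
\item[(i)] If $w$ is $\kappa\sqrt m$-Lipschitz on a Borel set $B$ with $\pi(B),g(B)\ge1-\epsilon/8$, then \eqref{eq:one} holds.
\item[(ii)] If $g\le\gamma\pi$ and $\nabla w$ is $H$-Lipschitz, then \eqref{eq:two} holds.
\end{enumerate}
\end{theorem}

\begin{proof}
The bounds are continuous in $\kappa$ and $H$, so we may assume that both are positive.

(i) For $s>0$ take $\phi=W^s\mathbf 1_B$ and $\psi=W^{-1}\mathbf 1_B$, so that $\mathbb E_\pi\psi=g(B)\ge7/8$. By the Lipschitz condition and the AM--GM inequality,
\[
\phi(x)\psi(x')^s\le e^{s\kappa\sqrt m\|x-x'\|}\le\exp\Big(\frac{s(1+s)\kappa^2}{2}+\frac{ms}{2(1+s)}\|x-x'\|^2\Big).
\]
Lemma~\ref{lem:PL} gives $\mathbb E_\pi[W^s\mathbf 1_B]\le(8/7)^se^{s(1+s)\kappa^2/2}$. Choose
\[
t=\sqrt{2\log(8/\epsilon)},\qquad s=t/\kappa,\qquad M=\tfrac87\,e^{\kappa^2/2+\kappa t}.
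\]
By Markov's inequality, $\pi(B\cap\{W>M\})\le e^{s^2\kappa^2/2-s\kappa t}=e^{-t^2/2}=\epsilon/8$. Thus $\pi(W>M)\le\epsilon/4$, and Lemma~\ref{lem:couple} gives \eqref{eq:one}.

(ii) Let $M=4\gamma(8\gamma/\epsilon)^{4H/m}$, and suppose that $W(x)>M$ and $W(x')\le2$. Since $\nabla w$ is $H$-Lipschitz,
\[
w(x)+w(2x'-x)\le2w(x')+H\|x-x'\|^2 .
\]
The warm start gives $w(2x'-x)\ge-\log\gamma$. Therefore $M<4\gamma e^{H\|x-x'\|^2}$, that is, $e^{m\|x-x'\|^2/4}>8\gamma/\epsilon$. Lemma~\ref{lem:PL}, with $s=1$, $\phi=\mathbf 1_{\{W>M\}}$ and $\psi=\mathbf 1_{\{W\le2\}}$, now gives
\[
\pi(W>M)\,\pi(W\le2)\le\frac{\epsilon}{8\gamma}.
\]
Since $\mathbb E_gW=1$, Markov's inequality gives $\pi(W\le2)\ge g(W\le2)/\gamma\ge1/(2\gamma)$. Thus $\pi(W>M)\le\epsilon/4$, and Lemma~\ref{lem:couple} gives \eqref{eq:two}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Both $-\log\pi$ and $-\log\pi_a$ are $m$-strongly convex. Part (ii) is therefore Theorem~\ref{thm:general}(ii). Lemma~\ref{lem:grad} gives $\kappa\sqrt m\le\nu\eta(R+\rho)$, which is the inequality $\kappa^2\le c^2\Lambda$.

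It remains to check that $\pi(B),g(B)\ge1-\epsilon/8$. Tail bounds of this kind are standard \citep{Dwivedi}, and the following argument suffices. Let $e^{-V}$ be $\pi$ or $\pi_a$, translated to have its mode at $0$. The function $V(z)-\frac m2\|z\|^2$ is convex and minimal at $0$, so its value at $z/2$ is at most its value at $z$. Hence $V(z)\ge V(z/2)+\frac{3m}8\|z\|^2$, and
\[
\int_{\|z\|>r}e^{-V(z)}\,dz\le e^{-3mr^2/8}\int e^{-V(z/2)}\,dz=2^d\,e^{-\frac32(d+\log(8/\epsilon))}\le\frac\epsilon8 .
\]
So $\pi$ and $\pi_a$ each put mass at least $1-\epsilon/8$ within distance $r$ of their modes. The proposal $g$ is the image of $\pi_a$ under $\N^{-1}$, so it puts at least that mass within distance $\|\N^{-1}\|r$ of $x_g^*$. By \eqref{eq:R}, the balls for $\pi$ and for $g$ both lie in $B$. Theorem~\ref{thm:general}(i) now gives \eqref{eq:one}.
\end{proof}

\end{document}
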